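# How great can Interval Bound Propagation be made?

Claude

*Autonomous unpublished manuscript*

## Abstract

Interval Bound Propagation (IBP) overestimates exponentially because it wraps a set in a box after every layer. The classical remedy, due to Moore and Lohner and used in Doubleton Arithmetic, is to wrap in moving coordinates. We determine what the best choice of coordinates achieves.

On a random ReLU network of width $n$ and depth $k\le n^{0.99}$, with errors entering at every layer, the optimal overestimation of a method that reads $h$ layers at a time is $n^{\Theta(\log(k/h))}$, up to a polynomial factor. The lower bound holds for every method that propagates polytopes with polynomially many facets, whatever its time and memory. For $h=1$ it holds even with $\exp(n^{0.99})$ facets. A new doubleton strategy attains it, whereas Lohner's QR strategy can lose $e^{\Omega(\sqrt n)}$.

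When all layers are known in advance, no randomness is needed. Every linear network has a doubleton that loses only $n^{O(\log k)}$. It also has an equivalent network of width $n\,\mathrm{polylog}(nk)$ on which plain IBP is polynomially tight at all layers.

## 1 Introduction

To certify a neural network, one encloses all values that its layers can take under uncertain inputs and rounding errors. The cheapest tool is IBP (Gowal et al., 2018; Mirman et al., 2018), which replaces the current set by a box after each layer. On random weights these boxes grow exponentially with depth (Shi et al., 2021; Mao et al., 2024). Krukowski et al. (2024) identified this growth with the *wrapping effect* of validated numerics. They showed that a random orthogonal layer of width $n$ costs a factor of about $\sqrt{2n/\pi}$.

They proposed two remedies. Affine Arithmetic (AA) stores every error as a new variable, so its representation keeps growing. Doubleton Arithmetic (DA) (Mrozek & Zgliczyński, 2000) has fixed size. It carries the input box exactly and collects the errors in a parallelepiped, whose frame is chosen anew at each layer. Its accuracy depends on that choice. Krukowski et al. list three strategies: transporting the frame, QR decomposition, and QR with pivoting. They leave open whether any strategy removes the wrapping effect.

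The question goes back to Moore (1966), and the QR strategy of Lohner (1992) is the standard answer in practice. Nedialkov & Jackson (2001) analysed it for iterations of a single matrix; see also Revol (2022). Kühn (1998) showed that it can fail when the matrices vary, and turned to zonotopes with more generators. For networks, Ivanov et al. (2021) use QR frames, and Xie et al. (2026) choose the frame by inspecting the next layer, with a guarantee for that layer only. These works study particular rules. We are not aware of an earlier determination of what the best rule achieves over many layers.

We show that the answer is governed by how far ahead the method looks. Our contributions are the following.

- **A lower bound for all strategies.** On random ReLU networks of depth $k\le n^{0.99}$, every method with horizon $h$ and polynomially many facets loses $n^{c\log(k/h)-C}$ (Theorem 2.1). This covers DA and polyhedral domains with adaptively chosen constraints.
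- **A matching strategy.** A new doubleton strategy loses at most $n^{C\log(k/h)+C}$ (Theorem 3.1). At depth $\sqrt n$ and without look-ahead, this replaces the $e^{\Omega(\sqrt n)}$ of QR by the optimal $e^{\Theta(\log^2n)}$.
- **Arbitrary weights.** Without look-ahead the optimal worst-case loss is $(n/k)^{(1/2+o(1))k}$ for $1\ll k\le n^{0.99}$, little better than IBP on orthogonal layers (Proposition 4.1). With full look-ahead a doubleton loses $n^{O(\log k)}$ (Theorem 4.1), and IBP on a slightly wider network loses only a polynomial (Theorem 4.2).

## 2 Polyhedral methods and wrapping effect

We write $\mathbb B$ for the Euclidean unit ball and $\mathrm{IB}(X)$ for the smallest box containing $X$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\|\cdot\|_\infty$ the largest absolute row sum, and $|A|$ the entrywise absolute value. Products are abbreviated as $A_{t,s}=A_t\cdots A_{s+1}$. "With high probability" means with probability tending to one as $n\to\infty$.

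**Enclosures.** AA and DA replace each layer by an affine map plus an interval error. The accumulated errors then form the sets
$$Z_0=\Delta_0,\qquad Z_l=A_lZ_{l-1}+\Delta_l\quad(1\le l\le k),$$
where $A_l\in\mathbb R^{m_l\times m_{l-1}}$ and $\Delta_l$ is a centred box with positive widths. After rescaling coordinates, $\Delta_l=[-1,1]^{m_l}$. AA represents $Z_l$ exactly.

An *enclosure of size $N$* is a sequence of polytopes $P_l$, each an intersection of at most $N$ slabs $|\langle a,x\rangle|\le1$, such that
$$P_0\supset\Delta_0,\qquad P_l\supset A_lP_{l-1}+\Delta_l. \tag{1}$$
Its *wrapping factor* is the least $K$ with $P_l\subset KZ_l$ for all $l$. Symmetry is no restriction: if polytopes with $N$ facets satisfy (1), so do the sets $P_l\cap(-P_l)$.

A doubleton with invertible frames $Q_l$ computes the enclosure $P_l=Q_l[-q_l,q_l]$, where
$$q_0=|Q_0^{-1}|\mathbf 1,\qquad q_l=|Q_l^{-1}A_lQ_{l-1}|\,q_{l-1}+|Q_l^{-1}|\mathbf 1. \tag{2}$$
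These are the smallest parallelepipeds with the given edge directions that satisfy (1). IBP is the case $Q_l=\mathrm{Id}$.

A method has *horizon $h$* if $P_l$ depends only on the layers up to $l+h-1$ and on private randomness. Its time and memory are unrestricted. The three strategies above have horizon 1, and a rule that inspects the next layer has horizon 2.

**Random networks.** Let $2\le k\le n$, and let $W_0,\dots,W_k\in\mathbb R^{n\times n}$ have independent $N(0,2/n)$ entries. Fix an input $x_{-1}\ne0$ and put $x_l=\mathrm{ReLU}(W_lx_{l-1})$. Let $J_l$ be the set of active neurons in layer $l$, let $m_l=|J_l|$, and let $A_l$ be the submatrix of $W_l$ with rows $J_l$ and columns $J_{l-1}$.

Suppose that every pre-activation carries an error of at most $u$. As long as no neuron changes sign on the computed sets, layerwise soundness is exactly (1), after subtracting $x_l$ and dividing by $u$. Thus $\log_2K$ counts the bits of precision lost to wrapping.

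The next two lemmas are proved in the Appendix.

**Lemma 2.1.** *With high probability the active sets satisfy $|m_l-n/2|\le\sqrt{n\log n}$ for all $l$, and conditionally on them the following holds. Let $\mathcal F_l$ be generated by $W_0,\dots,W_l$, auxiliary random signs for these layers, and the method's randomness. There are $\mathcal F_l$-measurable diagonal matrices $S_l$, each a sign matrix times a number in $[1/n,n]$, such that*
$$G_l=S_lA_lS_{l-1}^{-1}$$
*is independent of $\mathcal F_{l-1}$ and has independent $N(0,1/m_l)$ entries.*

In Sections 2 and 3 we condition on such active sets. Define the decreasing dimensions
$$j_1=\Big\lfloor \frac n2-2\sqrt{n\log n}\Big\rfloor,\qquad j_r=\Big\lfloor\frac n2\big(1-n^{-1/2^r}\big)\Big\rfloor\quad(2\le r\le\log_2n),$$
and the nested subspaces $V_r(l)=G_{l,0}\,\mathrm{span}(e_1,\dots,e_{j_r})$. Informally, $V_r$ consists of the directions that survive for $2^r$ layers.

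**Lemma 2.2.** *There is an absolute constant $C_1$ such that, with high probability, for all $r$ and all $0\le s<t\le k$, with $\tau=t-s$:*

*(a) $\|G_{t,s}\|\le n^2$ and $\|\Pi_{V_r(t)^\perp}G_{t,s}\|\le n^{2-\tau/2^{r+2}}$, where $\Pi$ denotes orthogonal projection;*

*(b) the inverse of $G_{t,s}:V_r(s)\to V_r(t)$ has norm at most $C_1n^{9\tau/2^r}$.*

In particular $\|A_{t,s}\|\le n^4$, so the true sets stay polynomially bounded:
$$\mathbb B\subset Z_l\subset n^6\mathbb B. \tag{3}$$

The source of wrapping is that a polytope with few facets has long corners. When random directions are collapsed, these corners fill a much larger ball. The following statement is a dual form of Kashin's (1977) theorem on sections of the cross-polytope, with the standard proof by Gordon's inequality.

**Lemma 2.3.** *Let $V$ be a Euclidean space of dimension at most $n$, and let $P\supset b\mathbb B$ be an intersection of $N$ slabs in $V$. Let $F\subset V$ be a uniformly random subspace of dimension $d$. With probability at least $1-2e^{-d/200}$,*
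$$\mu b\,\mathbb B\subset P+b\sqrt n\,(\mathbb B\cap F),\qquad\text{where }\ \mu=\frac18\sqrt{\frac d{\log 2N}}.$$

*Proof.* Take $b=1$, so that the slab normals satisfy $\|a_i\|\le1$. The support function $h_P$ is the gauge of $\mathrm{conv}\{\pm a_i\}$. It suffices to show that $\sqrt n\|\Pi_Fy\|\ge\mu$ on the set $Y$ of unit vectors with $h_P(y)\le\mu$.

Since $Y\subset\mu\,\mathrm{conv}\{\pm a_i\}$, its Gaussian width $w(Y)=\mathbb E\max_{y\in Y}\langle g,y\rangle$ is at most $\mu\sqrt{2\log2N}\le0.18\sqrt d$. Realise $F$ as the row space of a standard Gaussian matrix $\Gamma$ with $d$ rows. Gordon's (1988) inequality states that, with $g_d$ standard Gaussian in $\mathbb R^d$,
$$\Pr\Big(\min_{y\in Y}\|\Gamma y\|\le\mathbb E\|g_d\|-w(Y)-t\Big)\le e^{-t^2/2}.$$
We have $\mathbb E\|g_d\|\ge\sqrt{2d/\pi}$. Taking $t=\sqrt d/10$ therefore gives $\|\Gamma y\|\ge\sqrt d/2$ on $Y$. Also $\|\Gamma\|\le3\sqrt n$ except with probability $e^{-n/2}$. On both events, $\sqrt n\|\Pi_Fy\|\ge\sqrt d/6\ge\mu$. ∎

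We now show that this loss recurs at every time scale between the horizon and the depth, and that the losses multiply.

**Theorem 2.1.** *For every $\alpha\in(0,1)$ there are $c,C>0$ with the following property. Consider any method of size $N$ and horizon $h$ on the random ReLU network, and put $k_*=\min\{k,\;n^{1-\alpha}/\log2N\}$. With high probability,*
$$P_k\not\subset n^{\,c\log(k_*/h)-C}\,Z_k .$$

*Proof.* We work with the layers $G_l$ and write $P_l$ for $S_lP_l$. Thus $G_lP_{l-1}\subset P_l$ and $P_l\supset n^{-1}\mathbb B$.

*Scales.* Let $r_0$ be the least integer with $2^{r_0}\ge\max\{h,8/\alpha\}$, and let $g$ be the least integer with $2^g\ge2304/\alpha$. Put $r_i=r_0+ig$, and let $v$ be the largest integer with $2^{r_v}\le k_*$. Then $v\ge g^{-1}\log_2(k_*/h)-O_\alpha(1)$. We may assume $v\ge1$, since otherwise the claim is trivial for large $C$.

For $r_0\le r\le r_v$ and large $n$ we have
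$$j_{r-1}-j_r\ge n^{\alpha/2}\log2N. \tag{4}$$
Indeed, with $z=n^{-1/2^r}$, the left side is at least $\frac n2z(1-z)-1$. If $z\le1/2$, this is at least $n^{1-\alpha/8}/4-1$. Otherwise it is at least $n\log n/(8k_*)-1$. Both bounds suffice because $k_*\log2N\le n^{1-\alpha}$.

*Removing the horizon.* For $h\le t\le k$ define
$$P'_t=G_{t,t-h}\big(P_{t-h}\cap V_{r_0}(t-h)\big).$$
The map is injective on $V_{r_0}(t-h)$, so $P'_t$ is an intersection of at most $N$ slabs in $V_{r_0}(t)$. It is $\mathcal F_t$-measurable, and $G_tP'_{t-1}\subset P'_t\subset P_t$.

Put $t_0=h$, $t_{i+1}=t_i+2^{r_i+5}$ and $b_i=n^{-11+\alpha i/10}$. We prove by induction on $i\le v$ that
$$P'_t\supset b_i\mathbb B\cap V_{r_i}(t)\qquad\text{for all }t_i\le t\le k. \tag{5}$$
For $i=0$ this follows from Lemma 2.2(b), because $h\le2^{r_0}$.

*Induction step.* Write $r=r_i$ and $\tau=2^{r+5}$, and fix $t_i\le t\le k-\tau$. Let $V=V_r(t)$, and let $L$ be the restriction of $G_{t+\tau,t}$ to $V$. Let $F\subset V$ be spanned by the right singular vectors of the $d=j_r-j_{r+1}$ smallest singular values of $L$.

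Given $\mathcal F_t$, the law of $L^TL$ is rotation invariant, so $F$ is uniformly distributed. We may therefore apply Lemma 2.3 to $P'_t\cap V$, on the $\mathcal F_t$-measurable event that it contains $b_i\mathbb B\cap V$. By (4), $\mu\ge n^{\alpha/4}/8$.

By Lemma 2.2(a) with index $r+1$, the map $L$ is within $n^{-2}$ of a map of rank at most $j_{r+1}$. Hence $\|L|_F\|\le n^{-2}$. Applying $L$ to the inclusion of Lemma 2.3 gives
$$\mu b_i\,L(\mathbb B\cap V)\subset L(P'_t\cap V)+\big(b_i\mathbb B\cap V_r(t+\tau)\big)\subset2P'_{t+\tau}.$$
The last step uses convexity and (5) at time $t+\tau$.

Now restrict to $V_{r+g}(t)\subset V$. By Lemma 2.2(b), the inverse of this restriction has norm at most $C_1n^{288/2^g}\le C_1n^{\alpha/8}$. So $P'_{t+\tau}$ contains the ball in $V_{r+g}(t+\tau)$ of radius
$$\frac{n^{\alpha/8}}{16C_1}\,b_i\ge b_{i+1}.$$
This proves (5). Lemma 2.3 was used at most $n\log_2n$ times, each time with failure probability at most $2\exp(-n^{\alpha/2}/300)$.

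Finally, $t_v\le2^{r_v}\le k$, so $P_k$ contains a vector of length $b_v$. Returning to the original coordinates costs at most a factor $n$. Comparison with (3) completes the proof. ∎

If $N$ is polynomial and $k\le n^{0.99}$, the choice $\alpha=0.005$ gives $k_*=k$. If $N\le\exp(n^{0.99})$, the same choice gives $\log k_*=\Omega(\log k)$ for every $k\le n$.

## 3 Optimal Doubleton Arithmetic

This section shows that a single parallelepiped attains the lower bound. We first examine the QR strategy.

**The QR strategy.** It chooses orthogonal frames in which all layers become upper triangular.

**Lemma 3.1.** *Let $R_1,\dots,R_\tau$ be upper triangular matrices, possibly rectangular, with dimensions at most $d$ and norms at most $\rho$. Then*
$$\big\||R_\tau|\cdots|R_1|\big\|_\infty\le\rho^\tau\binom{d+\tau-1}{\tau}^{1/2}.$$
*If $\rho<1$, this is at most $(1-\rho^2)^{-d/2}$.*

*Proof.* A row sum of the product is a sum over at most $\binom{d+\tau-1}\tau$ nondecreasing index paths. The squares of its terms add up to at most $\rho^{2\tau}$, so Cauchy–Schwarz gives the first claim. The second follows from $\sum_\tau\binom{d+\tau-1}\tau\rho^{2\tau}=(1-\rho^2)^{-d}$. ∎

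On the whole random network, QR without pivoting is far from optimal. In the leading $j_1\times j_1$ block of each triangular factor, the entries above the diagonal are independent $N(0,1/m_l)$ variables. For $k\le\sqrt n$, take $k+1$ consecutive groups of $w\asymp n/k$ indices. With high probability, every row has absolute sum at least $w/(2\sqrt n)$ over the next group. Following the groups from last to first in (2) gives a radius of at least $(c\sqrt n/k)^k$. This reaches $e^{\Omega(\sqrt n)}$ before depth $\sqrt n$.

**Two-sided frames.** When future layers are known, we can intersect a forward flag with a backward flag, as in the construction of covariant Lyapunov vectors (Ginelli et al., 2007). The conditioning argument is the one for Gaussian elimination without pivoting (Sankar et al., 2006).

**Lemma 3.2.** *Let $B_1,\dots,B_\tau$ be independent, almost surely invertible $d\times d$ matrices, $d\le n$, whose laws are invariant under left and right multiplication by orthogonal matrices. There are frames $T_0,\dots,T_\tau$ with unit columns such that all $T_l^{-1}B_lT_{l-1}$ are diagonal and $\Pr(\|T_l^{-1}\|>n^{10})\le2n^{-3}$ for each $l$.*

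*Proof.* Put $X_i=B_{l,0}\,\mathrm{span}(e_1,\dots,e_i)$ and $Y_i=B_{\tau,l}^{-1}\mathrm{span}(e_i,\dots,e_d)$. Let column $i$ of $T_l$ be a unit vector in $X_i\cap Y_i$. The layers map these lines to one another, which gives diagonality.

For fixed $l$ the two flags are independent, and at least one is uniform. After a rotation we may assume that $Y_i=\mathrm{span}(e_i,\dots,e_d)$ and that $X_i$ is spanned by the first $i$ columns of a standard Gaussian matrix $\Gamma$. Let $\Gamma_i$ be its leading $i\times i$ block. The projection $\pi_i$ onto $X_i$ along $Y_{i+1}$ has norm at most $\|\Gamma\|\|\Gamma_i^{-1}\|$.

The norm of each row of $\Gamma_i^{-1}$ is distributed as $1/|N(0,1)|$, so $\Pr(\|\Gamma_i^{-1}\|>n^6)\le n^{-9/2}$. Also $\Pr(\|\Gamma\|>n^{5/2})\le n^{-3}$. Finally, $\pi_i-\pi_{i-1}$ is the product of column $i$ of $T_l$ and row $i$ of $T_l^{-1}$. Outside the exceptional events, every such row has norm at most $2n^{17/2}$. ∎

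**Strategy 4: one frame for each time scale.** Let $1\le h\le k$. Put $\overline r=\lfloor\log_2k\rfloor$ and $\underline r=\max\{1,\lfloor\log_2h\rfloor-6\}$. At each layer split the space into the orthogonal blocks
$$V_{\overline r},\qquad V_r\ominus V_{r+1}\ \ (r=\overline r-1,\dots,\underline r),\qquad V_1\ominus V_{\underline r},\qquad V_1^\perp.$$
Choose a uniformly random orthonormal basis in each block. In these bases $G_l$ is block upper triangular. Write $B_l$ for the diagonal block under consideration. Starting from $T_0=\mathrm{Id}$, choose its frame $T_l$ as follows.

1. In $V_{\overline r}$, transport the frame: $T_l=B_{l,0}$.
2. In $V_r\ominus V_{r+1}$, cut time into periods of length $2^{r+5}$. In the period $a<l\le a+2^{r+5}$, take $T_l=B_{l,a}$.
3. In $V_1\ominus V_{\underline r}$, if it is nonzero, use periods of length $2^{\underline r+6}\le h$. In each period, take the frames that Lemma 3.2 gives for the layers of that period.
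4. In $V_1^\perp$, use the QR strategy.

The frame $Q_l$ is the direct sum of these frames, written in the original coordinates. In the unlikely event that it is undefined, take $Q_l=\mathrm{Id}$. Only rule 3 uses future layers, so the horizon is at most $h$. Rule 2 wraps only after enough contraction has accumulated, an idea used for a single stable matrix by Revol (2022).

**Theorem 3.1.** *There is an absolute constant $C$ such that, on the random ReLU network, Strategy 4 has wrapping factor at most $n^{C\log(k/h)+C}$ with high probability.*

*Proof.* For one block put $M_l=T_l^{-1}B_lT_{l-1}$. We claim that, for all $l$ and all $s<t$,
$$\|T_l\|,\quad\|T_l^{-1}\|,\quad\big\||M_t|\cdots|M_{s+1}|\big\|_\infty\ \le\ n^{O(1)}. \tag{6}$$
Lemma 2.2(a) bounds $B_{t,s}$. For a block inside $V_r$, Lemma 2.2(b) bounds $B_{t,s}^{-1}$, since it is a diagonal block of the inverse on $V_r$.

*Rule 1.* Here $M_l=\mathrm{Id}$ and $\|T_l\|\le n^2$. Since $k<2^{\overline r+1}$, we also have $\|T_l^{-1}\|\le C_1n^{18}$.

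*Rule 2.* Here $\|T_l\|\le n^2$ and $\|T_l^{-1}\|\le C_1n^{288}$. The matrix $M_l$ is the identity, except when a new period begins. There it equals the product over the preceding period, whose norm is at most $n^{-2}$. Hence $\|M_l\|_\infty\le1$ for all $l$.

*Rule 3.* Given the past, $B_l^TB_l$ has a fixed Wishart law, and the random basis at time $l$ makes the orthogonal polar factor of $B_l$ uniform. So Lemma 3.2 applies, and with high probability all frames satisfy $\|T_l\|\le\sqrt n$ and $\|T_l^{-1}\|\le n^{10}$. Within a period all $M_l$ but the first are diagonal. If the layers $s+1,\dots,t$ lie in one period, it follows that
$$\big\||M_t|\cdots|M_{s+1}|\big\|_\infty=\|T_t^{-1}B_{t,s}T_s\|_\infty\le n^{11}\|B_{t,s}\|.$$
This is always at most $n^{13}$. For a full period it is at most 1, because then $\|B_{t,s}\|\le n^{-14}$. A general product contains at most two partial periods.

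*Rule 4.* The matrix $B_l$ has independent $N(0,1/m_l)$ entries and dimensions at most $d=\lceil4\sqrt{n\log n}\rceil$. With high probability $\|B_l\|^2\le20d/n$ for all $l$. Lemma 3.1 bounds the products by $\exp(O(d^2/n))=n^{O(1)}$. This proves (6).

There are $\beta\le\log_2(k/h)+10$ blocks. Write the absolute value of the full transition matrix as its block diagonal part plus its strictly block upper triangular part. By (6), the latter has norm $n^{O(1)}$. Expand a product of at most $k$ such sums. A nonzero term has fewer than $\beta$ off-diagonal factors, so there are at most $(k+1)^\beta$ nonzero terms. By (6), each has norm $n^{O(\beta)}$.

Unrolling (2) now gives $P_l\subset n^{O(\beta)}\mathbb B\subset n^{O(\beta)}Z_l$. ∎

Together, Theorems 2.1 and 3.1 give the law stated in the abstract. For $k\le n^{0.99}$, a polynomial wrapping factor is achievable with polynomially many facets exactly when the horizon is a constant fraction of the depth.

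## 4 Arbitrary networks

We now allow arbitrary matrices $A_l$ of dimensions at most $n$, where $n,k\ge2$. For upper bounds we pad them with zeros to size $n\times n$. Restricting an enclosure to the original coordinates increases neither its size nor its wrapping factor.

**Normalisation.** Let $E_l$ be the image of the Euclidean unit ball under $[A_{l,0},\dots,A_{l,l}]$, where $A_{l,l}=\mathrm{Id}$. Since $Z_l$ is the image of the cube under the same matrix,
$$E_l\subset Z_l,\qquad A_lE_{l-1}\subset E_l,\qquad\Delta_l\subset\sqrt n\,E_l.$$
Choose coordinates in layer $l$ so that $E_l=\mathbb B$. This needs no look-ahead and makes $\|A_l\|\le1$. Suppose that polytopes $C_l$ satisfy
$$A_lC_{l-1}\subset C_l,\qquad\mathbb B\subset C_l\subset K\mathbb B. \tag{7}$$
Then $P_l=(l+1)\sqrt n\,C_l$ is an enclosure with wrapping factor at most $(k+1)\sqrt nK$.

**Proposition 4.1.** *For every network, the QR strategy in normalised coordinates has wrapping factor at most $n(k+1)\binom{n+k}k^{1/2}$.*

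*Conversely, let $d=\lfloor n/(k+1)\rfloor\ge1$ and $m_l=n-ld$. Let the $A_l$ be independent uniformly random matrices with orthonormal rows. With probability at least $1-2ke^{-d/200}$, any given method of size $N$ and horizon 1 has wrapping factor at least*
$$\frac1{(k+1)\sqrt n}\left(\frac d{64\log2N}\right)^{k/2}.$$

*Proof.* In an orthogonal frame each error box has radii at most $\sqrt n$. Lemma 3.1 with $\rho=1$ gives $\|q_l\|_\infty\le(k+1)\sqrt n\binom{n+k}k^{1/2}$. The first claim follows from $P_l\subset\sqrt n\|q_l\|_\infty\mathbb B$.

For the converse, work in the original coordinates and apply Lemma 2.3 with $F=\ker A_l$. It shows that $P_{l-1}\supset b\mathbb B$ implies $P_l\supset\mu b\mathbb B$. Thus $P_k\supset\mu^k\mathbb B$, while $Z_k\subset(k+1)\sqrt n\,\mathbb B$. ∎

For polynomial $N\ge n$ and $1\ll k\le n^{0.99}$, both bounds equal $(n/k)^{(1/2+o(1))k}$.

From now on all layers are known in advance. Exact interval bounds for one layer can then be found by back-substitution, as in CROWN (Zhang et al., 2018). Doing this for all layers produces an enclosure of size about $nk$. We show that size $n$, or slightly more, already avoids exponential loss.

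**Doubletons with look-ahead.** Call two centred parallelepipeds *parallel* if they have the same edge directions. Any two symmetric convex bodies $X,Y$ in dimension at most $n$ admit parallel parallelepipeds with
$$X\subset P_X\subset nX,\qquad Y\subset P_Y\subset nY. \tag{8}$$
Indeed, John's (1948) theorem gives ellipsoids $X\subset\mathcal E_X\subset\sqrt nX$ and $Y\subset\mathcal E_Y\subset\sqrt nY$. Take their bounding boxes in a basis that diagonalises both.

**Lemma 4.1.** *Let $P\subset P'$ be parallel, and let $X\subset P'$ be a symmetric convex body. There are parallel pairs $(P_1,P_1')$ and $(P_2,P_2')$ such that*
$$P\subset P_1\subset P_1'\subset P_2\subset P_2'\subset P',$$
$$P_1\subset nP,\qquad X\subset n^4P_1',\qquad P_2\subset n^4(P+X),\qquad P'\subset nP_2'.$$

*Proof.* Choose coordinates in which $P=[-1,1]^n$ and $P'=\prod_i[-D_i,D_i]$. Call coordinate $i$ slow if $D_i\le n^4$, and fast otherwise. Write $P=P_S\times P_F$ and $P'=P'_S\times P'_F$ accordingly. Let $X_F$ be the projection of $X$ to the fast coordinates, and put
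$$Y=\mathrm{conv}(P_F\cup n^{-4}X_F).$$
Then $P_F\subset Y\subset n^{-4}P'_F$. Applying (8) to $(P_F,nY)$ and to $(n^2Y,n^{-1}P'_F)$ gives parallel pairs $(R_1,R_1')$ and $(R_2,R_2')$ with
$$P_F\subset R_1\subset nP_F\subset nY\subset R_1'\subset n^2Y\subset R_2\subset n^3Y\subset n^{-1}P'_F\subset R_2'\subset P'_F.$$
Set $P_1=P_S\times R_1$, $P_1'=P_S\times R_1'$, $P_2=P_S\times R_2$ and $P_2'=P'_S\times R_2'$.

The nesting, $P_1\subset nP$ and $P'\subset nP_2'$ are immediate. The slow coordinates of points of $X$ are at most $n^4$ in modulus, so $X\subset n^4(P_S\times Y)\subset n^4P_1'$. For the same reason $\{0\}\times n^{-4}X_F\subset P+X$. Hence $\{0\}\times Y\subset P+X$, and $P_2\subset(1+n^3)(P+X)$. ∎

**Theorem 4.1.** *Every network has frames for which the doubleton (2) has wrapping factor $n^{O(\log k)}$.*

*Proof.* We construct parallelepipeds satisfying (7). The parallelepipeds between $\mathbb B$ and $K\mathbb B$ form a compact family, so by approximation we may assume that the contractions $A_l$ are invertible. The bodies $A_{l,0}^{-1}\mathbb B$ then increase with $l$, and it suffices to approximate them by increasing parallelepipeds.

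Let $q=\lceil\log_2(k+2)\rceil$. By repeating the first and last bodies, we obtain a chain $X_0\subset\dots\subset X_{2^q}$ in which all the original bodies have interior indices. To each dyadic interval $[a,b]$ of generation $i$ we attach a parallel pair $P\subset P'$ with
$$P\subset n^{5i}X_a,\qquad X_b\subset n^{5i}P'.$$
For the root, apply (8) to $(n^{-1}X_0,X_{2^q})$. For an interval with midpoint $c$, apply Lemma 4.1 with $X=n^{-5i}X_c$, and attach the two new pairs to the two halves. The four bounds of the lemma give the required inclusions for generation $i+1$.

In generation $q$ the pairs form one increasing chain. For an interior index $l$, the first member of the pair of $[l,l+1]$ lies in $n^{5q}X_l$. It also contains the second member of the pair of $[l-1,l]$, and hence $n^{-5q}X_l$. This gives (7) with $K=n^{10q}$. The doubleton with these edge directions lies inside the resulting enclosure. ∎

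**IBP on a wider network.** A polylogarithmic increase in width makes the loss polynomial. The tool is a low-rank correction that respects the order of the layers.

Let $\mathcal H$ be a direct sum of copies of $\mathbb R^n$, indexed by the times in a dyadic interval. Call $uv^T$ a *causal term at time $\beta$* if $\|u\|=1$, $\|v\|\le2$, $u$ is supported on times $\le\beta$, and $v$ is supported on times $\ge\beta$.

**Lemma 4.2.** *Suppose that the interval has length at most $2^q$, where $q\ge1$, and let $R:\mathcal H\to\mathbb R^n$ be linear. There is a sum $\Theta$ of at most $192nq^4$ causal terms such that*
$$\|\mathrm{Id}-\Theta\|\le1+\frac1{4q},\qquad\|R(\mathrm{Id}-\Theta)\|\le\frac12\|R\|.$$

*Proof.* Assume $\|R\|=1$ and order the coordinates by time. Cholesky factorisation gives an upper triangular $\Psi$ with positive diagonal such that $\Psi^T(\mathrm{Id}+16R^TR)\Psi=\mathrm{Id}$. Thus $\|\Psi\|\le1$ and $\|R\Psi\|\le1/4$. Moreover,
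$$\|\mathrm{Id}-\Psi\|_F^2\le2\sum_i(1-\Psi_{ii})\le-2\log\det\Psi=\log\det(\mathrm{Id}+16R^TR)\le3n.$$

Partition $\mathrm{Id}-\Psi$ into its $n\times n$ diagonal blocks and, for each dyadic subinterval, the block with rows in its left half and columns in its right half. Grouped by generation, these blocks form at most $q+1$ families. Blocks in one family share no rows or columns.

Take the singular value decomposition of every block, and let $\Theta$ be the sum of the terms whose singular value exceeds $1/(8q^2)$. These terms are causal, and the Frobenius bound shows that there are at most $192nq^4$ of them. The discarded part has norm at most $(q+1)/(8q^2)\le1/(4q)$. So $\mathrm{Id}-\Theta$ is within $1/(4q)$ of $\Psi$, which gives both bounds. ∎

**Theorem 4.2.** *Every network has an enclosure of size $N=O(n\log^6(nk))$ with wrapping factor $(nk)^{O(1)}$.*

*Moreover, there are matrices $U_l\in\mathbb R^{N\times n}$ with left inverses $U_l^+$, and layers $M_l\in\mathbb R^{N\times N}$, such that $U_lA_l=M_lU_{l-1}$ and the plain IBP boxes*
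$$\mathbf y_0=\mathrm{IB}(U_0\Delta_0),\qquad\mathbf y_l=\mathrm{IB}(M_l\mathbf y_{l-1}+U_l\Delta_l)$$
*satisfy $Z_l\subset U_l^+\mathbf y_l\subset(nk)^{O(1)}Z_l$ for all $l$.*

*Proof.* We work in normalised coordinates and construct the slab normals, which travel backwards through the network. Put $A'_t=A_{k+1-t}^T$ for $1\le t\le k$, and $A'_t=0$ for $t>k$. Let $q=\lceil\log_2(k+1)\rceil$, and let $\mathcal H$ have the times $[0,2^q)$. Define
$$R_tw=\sum_{s\le t}A'_{t,s}w_s\qquad(w\in\mathcal H).$$
Then $\|R_t\|\le2^{q/2}$ and $R_{2^q}=0$. If $w$ is supported on times before $t$, then $R_tw=A'_tR_{t-1}w$. For an integer $p$ to be chosen, put $\gamma=e^{p/4}$ and $\eta=2^{q/2-p}\gamma$.

*Construction.* To each dyadic interval $I=[a,b)$ of generation $i$ we attach a linear map $X_I:\mathcal H_I\to\mathcal H$, where $\mathcal H_I$ consists of the vectors supported on $I$. It will send vectors supported on times $\le s$ to vectors supported on times $\le s$, for every $s$, and satisfy
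$$\|X_I\|\le\Big(1+\frac1{4q}\Big)^{pi}\le\gamma,\qquad\|R_bX_I\|\le\eta.$$
The root gets the identity. If $I$ has midpoint $c$, its right half gets the restriction of $X_I$. For the left half, let $Y_0$ be the restriction of $X_I$ and put
$$Y_j=Y_{j-1}(\mathrm{Id}-\Theta_j)\qquad(j=1,\dots,p),$$
where $\Theta_j$ comes from Lemma 4.2 applied to $R_cY_{j-1}$. The left half gets $Y_p$. The two bounds of the lemma give the two required bounds.

For every causal term $uv^T$ of $\Theta_j$, at time $\beta$, create an *atom* $w=Y_{j-1}u$ that is alive during $[\beta,b)$. For every leaf $I=[s,s+1)$, let the $n$ columns of $X_I$ be atoms alive during $I$. An atom alive during $[\beta,b)$ is supported on times $\le\beta$ and satisfies
$$\|w\|\le\gamma,\qquad\|R_bw\|\le\gamma\eta.$$
Atoms alive at time $t$ come only from intervals containing $t$, so there are at most $N=193npq^5$ of them. Define
$$L_t=\mathrm{conv}\{\pm R_tw:\ w\text{ is alive at time }t\}\subset2^{q/2}\gamma\,\mathbb B.$$

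*The sets $L_t$ contain a ball.* Place a unit vector $x$ at time $t$, obtaining $\hat x\in\mathcal H$. Telescoping over the intervals that contain $t$ gives
$$\hat x=X_{[t,t+1)}\hat x+\sum\langle v,\hat x\rangle\,w,$$
where the sum runs over the atoms of those intervals whose left half contains $t$. A coefficient $\langle v,\hat x\rangle$ vanishes unless $\beta\le t$. Hence only atoms alive at time $t$ occur, with coefficients of modulus at most 2. Since $R_t\hat x=x$, we obtain $\mathbb B\subset2NL_t$.

*The sets $L_t$ are invariant.* Since $\sqrt e<2$, we can choose $p=O(\log nk)$ so that
$$\gamma\eta=2^{q/2}(\sqrt e/2)^p\le\frac1{2N}.$$
Let $w$ be alive at time $t-1$, so that $A'_tR_{t-1}w=R_tw$. Either $w$ is still alive at time $t$, or $\|R_tw\|\le1/(2N)$. In both cases $R_tw\in L_t$. Thus $A'_tL_{t-1}\subset L_t$.

*Passing to polars.* The sets $C_l=2^{q/2}\gamma\,L_{k-l}^\circ$ are intersections of at most $N$ slabs. They satisfy (7) with $K=2N2^{q/2}\gamma=(nk)^{O(1)}$, which proves the first claim.

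Write $C_l=\{x:\|U_lx\|_\infty\le1\}$. By invariance, every row of $U_lA_l$ is a signed convex combination of the rows of $U_{l-1}$. So $U_lA_l=M_lU_{l-1}$ with $\|M_l\|_\infty\le1$. By induction,
$$U_lZ_l\subset\mathbf y_l\subset(l+1)\sqrt n\,[-1,1]^N.$$
The pseudoinverse of $U_l$ has norm at most $K$, and $\mathbb B\subset Z_l$. This gives the second claim. ∎

## 5 Conclusion

No choice of coordinates based only on past layers removes the wrapping effect from DA. On random ReLU networks the best such choice loses $n^{\Theta(\log k)}$, and even $\exp(n^{0.99})$ facets improve at most the constant in the exponent. Look-ahead removes the loss one time scale at a time. With the whole linear network in view, plain IBP becomes polynomially tight after a polylogarithmic widening.

**Limitations.** The error boxes are fixed in advance, so the upper bounds do not model the larger relaxation errors that a loose enclosure causes at unstable neurons. The lower bounds do not apply to the zonotopes of AA or to ellipsoids (Neumaier, 1993), which are not described by few slabs. The results are asymptotic, the constants are large, and we report no experiments. Theorems 4.1 and 4.2 give compact certificates, but we do not claim that finding them is faster than running AA. It remains open whether the factor in Theorem 4.1 can be made polynomial.

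## Appendix A: Gaussian computations

**Proof of Lemma 2.1.** We use a sign symmetrisation, as in Hanin & Nica (2020). If $x_{l-1}=0$, define $J_l$ using a fixed nonzero vector in its place. This changes nothing outside an event of probability $(k+1)2^{-n}$.

Give each neuron an independent uniform sign $\xi_{l,i}$, and let $w_i$ be row $i$ of $W_l$. Given $\mathcal F_{l-1}$, the vector $\xi_{l,i}w_i$ is Gaussian and independent of $\xi_{l,i}$. It is therefore independent of the uniform sign
$$\mathrm{sign}\langle w_i,x_{l-1}\rangle=\xi_{l,i}\,\mathrm{sign}\langle\xi_{l,i}w_i,x_{l-1}\rangle.$$
Hence $J_l$ is a uniformly random subset independent of $\mathcal F_{l-1}$. Given $J_l$ and $\mathcal F_{l-1}$, the matrix $\mathrm{diag}(\xi_l)W_l\,\mathrm{diag}(\xi_{l-1})$ has independent $N(0,2/n)$ entries. The later active sets are independent of $\mathcal F_l$, so conditioning on them changes nothing.

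Put $\sigma_l=\prod_{s=1}^l(2m_s/n)^{-1/2}$ and $S_l=\sigma_l\,\mathrm{diag}(\xi_{l,i})_{i\in J_l}$. Then $G_l$ has the stated law.

The bound on $m_l$ follows from Hoeffding's inequality and a union bound. The variables $\zeta_s=2m_s/n-1$ are independent and centred, with variance $1/n$. Since $k\le n$, the inequalities of Kolmogorov and Markov show that $\max_l|\sum_{s=1}^l\zeta_s|$ and $\sum_{s=1}^k\zeta_s^2$ are at most $\sqrt{\log n}$ with high probability. Using $\log(1+\zeta)=\zeta+O(\zeta^2)$, we obtain $\sigma_l\in[1/n,n]$. ∎

**Proof of Lemma 2.2.** For large $n$ and all $r,l$,
$$n^{1/2^{r+1}}\le\frac{m_l}{m_l-j_r}\le\frac{m_l}{m_l-j_r-2}\le n^{2/2^r}. \tag{9}$$
For $r=1$ both ratios have order $\sqrt{n/\log n}$. For $r\ge2$, note that $j_r\ge(\frac12-o(1))\log n$ and $n/2-j_r\ge n^{3/4}/2$. Both ratios therefore equal $1+(1+o(1))(n^{1/2^r}-1)$, uniformly in $r$. The logarithm of this quantity is $(1+o(1))2^{-r}\log n$.

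(a) Let $\Pi_l$ be the projection onto $V_r(l)^\perp$, so that $\Pi_lG_l=\Pi_lG_l\Pi_{l-1}$. Condition on $\mathcal F_{l-1}$ and on the restriction of $G_l$ to $V_r(l-1)$, which determines $\Pi_l$. For $y\perp V_r(l-1)$ we then have $\mathbb E\|\Pi_lG_ly\|^2=(1-j_r/m_l)\|y\|^2$. By (9),
$$\mathbb E\|\Pi_tG_{t,s}\|_F^2\le n^{1-\tau/2^{r+1}}.$$
Similarly $\mathbb E\|G_{t,s}\|_F^2\le n$. By Markov's inequality, each bound in (a) fails with probability at most $n^{-3}$.

(b) Put $j=j_r$. Let $B_l:V_r(l-1)\to V_r(l)$ be the restriction of $G_l$, let $L=B_{t,s}$, and condition on $\mathcal F_s$. Given $\mathcal F_{l-1}$, the matrix $m_lB_l^TB_l$ is Wishart with $m_l$ degrees of freedom. So $\|B_l^{-T}y\|^2$ is distributed as $m_l\|y\|^2/\chi^2_{m_l-j+1}$. Since $\mathbb E(\chi^2_\nu)^{-p}\le(\nu-2p)^{-p}$ for integers $1\le p<\nu/2$, every unit vector $y\in V_r(s)$ satisfies
$$\mathbb E\|L^{-T}y\|^{2p}\le\prod_{l=s+1}^t\Big(\frac{m_l}{m_l-j-2p}\Big)^p, \tag{10}$$
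provided the denominators are positive.

For $r\le2$, take $p=1$ and sum over an orthonormal basis. By (9) and Markov's inequality, $\|L^{-1}\|\le n^{2+\tau/2^r}\le n^{9\tau/2^r}$ except with probability $n^{-3}$.

For $r\ge3$, put $z=n^{-1/2^r}$ and
$$p=\Big\lfloor\frac{j_{r-1}-j_r}2\Big\rfloor=(1+o(1))\frac n4z(1-z).$$
For large $n$ we have $p\ge\frac15\log n$ and $j+2p\le j_{r-1}\le5p/z$. For a uniformly random unit vector $y$ and a fixed unit vector $e$,
$$\mathbb E\langle y,e\rangle^{2p}=\frac{(2p-1)!!}{j(j+2)\cdots(j+2p-2)}\ge\frac{p!}{(j+2p)^p}\ge\Big(\frac z{14}\Big)^p.$$
Average (10) over $y$, taking for $e$ the top right singular vector of $L^{-T}$. Using (9) with index $r-1$, we get
$$\mathbb E\|L^{-1}\|^{2p}\le\big(14\,n^{5\tau/2^r}\big)^p.$$
Hence (b) fails with probability at most $(14/C_1^2)^p\le n^{-3}$, for a large absolute constant $C_1$.

A union bound over the $O(n^2\log n)$ triples $(r,s,t)$ completes the proof. ∎
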